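# Pivot Exchange Axioms and Linear-Time Recognition of M♮-concave Functions

Claude

*Autonomous unpublished manuscript*

**Abstract** M♮-concavity can be expressed by local exchange relations together with a condition on the effective domain. We show that, for functions with effective domain in $\mathbb Z^n_+$, most of these relations are redundant. It follows that M♮-concavity of a function given by a finite list of points and values can be decided in deterministic linear time on a unit-cost random access machine. This covers valuated matroids and lists of matroid bases, and it gives an $O(n2^n)$-time test for gross substitutes. For real-valued set functions, and for real-valued functions on $r$-element sets, we also determine up to a constant factor how many relations are needed if they must be chosen in advance.

**Keywords** discrete convex analysis · exchange property · valuated matroid · gross substitutes · recognition algorithm

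**Mathematics Subject Classification** 90C27 · 52B40 · 05B35

## 1 Introduction and Results

M♮-concave functions are the basic concave functions of discrete convex analysis [11]. They include valuated matroids [4] and the gross substitutes valuations of economics [6]. Algorithms for these functions take the exchange axiom for granted, so one would like to be able to check it cheaply.

Murota and Shioura [14] simplified the axiom in several ways. In particular, they showed that one of its three local forms is superfluous on an integral polymatroid. This raises the question studied here: how many of the individual local inequalities are needed, and how fast can they be verified?

Let $N=\{1,\dots,n\}$ and $N_0=N\cup\{0\}$. We write $\chi_i$ for the $i$-th unit vector and put $\chi_0=\mathbf 0$. The sets of indices of the nonzero, positive and negative components of a vector are denoted by $\mathrm{supp}$, $\mathrm{supp}^+$ and $\mathrm{supp}^-$. A function $f:\mathbb Z^n\to\mathbb R\cup\{-\infty\}$ with nonempty effective domain $S=\{x\mid f(x)>-\infty\}$ is M♮-concave if it satisfies

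**(M♮-EXC)** $\forall x,y\in S,\ \forall i\in\mathrm{supp}^+(x-y)$:
$$f(x)+f(y)\le\max_{j\in\mathrm{supp}^-(x-y)\cup\{0\}}\{f(x-\chi_i+\chi_j)+f(y+\chi_i-\chi_j)\}.$$

A set is M♮-convex if its indicator function, with values $0$ and $-\infty$, is M♮-concave.

For a symmetric array $D$ with entries in $\mathbb R\cup\{-\infty\}$, the *relation* $Q(a,b,c,d)$ states that the maximum of the three sums
$$D(a,b)+D(c,d),\qquad D(a,c)+D(b,d),\qquad D(a,d)+D(b,c)$$
is attained at least twice. Indices may repeat, and the maximum may be $-\infty$. For $z\in\mathbb Z^n$, we write $Q_z$ for the relations of the array
$$D_z(a,b)=f(z+\chi_a+\chi_b)\qquad(a,b\in N_0).$$
The relations with two, one and no zero indices are the local exchange properties (L1), (L2) and (L3) of [14], respectively. A function is M♮-concave exactly when its domain is M♮-convex and all the relations hold (Theorem 2.1). A point can take part in order $n^4$ relations.

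Suppose that $S\subseteq\mathbb Z^n_+$. Write $x\prec y$ if $x\neq y$ and $x$ is smaller at the largest index where they differ. Let $x^\circ$ be the least point of $S$ in this order. For $u\succ x^\circ$, let $e=e(u)$ be the largest index with $u(e)\ne x^\circ(e)$.

We call $u\in\mathbb Z^n_+$ *active* if $u\succ x^\circ$ and, with $D=D_{u-\chi_e}$, there are $k,a\in\{0,\dots,e-1\}$ such that $D(e,k)$ and $D(k,a)$ are finite. An active vector has two *pivots*:

- $k=k(u)$ is the smallest such $k$;
- $l=l(u)$ is the smallest minimizer of $D(e,a)-D(k,a)$ among the $a<e$ with $D(k,a)>-\infty$.

The first pivot depends only on $S$, while the second depends on the values of $f$. Consider the following properties.

**(C)** For each $x\in S\setminus\{x^\circ\}$, there is $j\in N_0$ with $j<e(x)$ and $x-\chi_{e(x)}+\chi_j\in S$.

**(PIV1)** For each active $u$, $Q_{u-\chi_e}(e,k,a,b)$ holds for all $a,b\in\{0,\dots,e\}$.

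**(PIV2)** For each active $u$, $Q_{u-\chi_e}(e,k,l,a)$ holds for all $a\in\{0,\dots,e\}$.

**Theorem 1.1** *For $f:\mathbb Z^n\to\mathbb R\cup\{-\infty\}$ with nonempty effective domain in $\mathbb Z^n_+$, the following are equivalent:*

(i) *$f$ is M♮-concave;*

(ii) *$f$ satisfies* (C) *and* (PIV1);

(iii) *$f$ satisfies* (C) *and* (PIV2).

No convexity of the domain is assumed. Condition (iii) leads to the main result. We use a random access machine on which an operation on a coordinate or an address, and an addition or comparison of function values, takes unit time.

**Theorem 1.2** *Let $f$ have a finite nonempty effective domain $S\subseteq\mathbb Z^n_+$. Suppose that the input lists, for each $x\in S$, the nonzero components of $x$ and the value $f(x)$. Then M♮-concavity of $f$ can be decided deterministically in $O(L)$ time, where*
$$L=n+\sum_{x\in S}\bigl(1+|\mathrm{supp}(x)|\bigr).$$
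*The algorithm uses $O(nL)$ uninitialized memory cells and accesses $O(L)$ of them.*

We identify subsets of $N$ with their characteristic vectors, and write $X+i$ and $X-i$ for adding and removing an element.

**Corollary 1.3** (i) *Given $m$ subsets of $N$ of size $r\ge1$, with or without real values, one can decide in $O(n+mr)$ time whether they form a valuated matroid or the base family of a matroid, respectively.*

(ii) *Given all values of $f:2^N\to\mathbb R$, one can decide in $O(n2^n)$ time whether $f$ is M♮-concave, that is, whether it has the gross substitutes property.*

The local test of Reijnierse, van Gellekom and Potters [16] takes $O(n^32^n)$ time. Treating each $D_z$ by a quadratic-time ultrametric test, such as that of [7], reduces this to $O(n^22^n)$. For unweighted set systems, polynomial recognition algorithms were given by Provan and Ball [15] and Spinrad [18]. We know of no earlier linear bound in the setting of Theorem 1.2, and of no earlier bound $o(n^22^n)$ for gross substitutes.

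The next theorem shows that $n^22^n$ is a barrier for every fixed list of relations, so that a choice depending on the values, such as $l(u)$, is essential. A family of relations is *sufficient* for a class of functions if every function in the class that satisfies the family is M♮-concave.

**Theorem 1.4** *Let $n\ge3$.*

(i) *The following relations are sufficient for the functions $f:2^N\to\mathbb R$:*

**(O1)** $Q_X(0,0,a,e)$, *where* $e\in N$, $X\subsetneq\{1,\dots,e-1\}$ *and* $a=\min(N\setminus X)$;

**(O2)** $Q_X(0,a,b,e)$, *where* $1\le a<b<e\le n$ *and* $X\subseteq\{1,\dots,e-1\}\setminus\{a,b\}$.

*Their numbers are $2^n-n-1$ and $2^{n-3}(n^2-5n+8)-1$, respectively.*

(ii) *No relation in* (O2) *can be omitted, even if $f$ is assumed to be submodular.*

(iii) *Every family sufficient for the real-valued submodular functions has at least $\frac16\bigl(n(n-1)2^{n-2}-2^n+2\bigr)$ relations of types* (L2) *and* (L3).

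The size of (O2) is at most three times the bound in (iii).

For functions on $r$-element sets, the nontrivial relations are the three-term tropical Plücker relations. There are $\frac16\binom nr\binom r2\binom{n-r}2$ of them.

**Theorem 1.5** *Let $2\le r\le n-2$ and $B=(r-1)(n-r-1)\binom nr$. The smallest family of relations sufficient for the real-valued functions on all $r$-subsets of $N$ has between $B/6$ and $B/2$ members.*

Earlier work behind the proofs is discussed in Section 5.2.

## 2 Proof of Theorem 1.1

We use the local exchange theorem in the following form. Its M-concave version is due to Murota [10].

**Theorem 2.1** ([14, Th. 4.2]) *A function with nonempty effective domain is M♮-concave if and only if that domain is M♮-convex and $Q_z(a,b,c,d)$ holds for all $z\in\mathbb Z^n$ and $a,b,c,d\in N_0$.*

Thus (i) implies (PIV1). It also implies (C), by (M♮-EXC) with $y=x^\circ$ and $i=e(x)$. The implication (ii) ⟹ (iii) is clear. It remains to prove (iii) ⟹ (i), which we do by adding the points of $S$ one level at a time.

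If the two pairs in one of the three sums share an index, that sum coincides with another. Consequently:

$$\text{if some }p\text{ satisfies }z(p)<x(p)\text{ for all }x\in S,\text{ then every }Q_z\text{ holds.}\tag{2.1}$$

Indeed, in that case a sum can be finite only if both of its pairs contain $p$.

Borrowing a term from [3], we call a relation *isolated* if one sum is finite and all four terms of the other two sums are $-\infty$. A relation *holds weakly* if it holds or is isolated.

### 2.1 Two lemmas on arrays

**Lemma 2.2** *Let $D$ be defined on pairs of distinct labels from $\{*,1,2,3,4\}$, with $D(*,a)>-\infty$ for some $a$.*

(i) *If the four relations containing $*$ hold, then $Q(1,2,3,4)$ holds.*

(ii) *If these four relations hold weakly, then $Q(1,2,3,4)$ holds weakly.*

*Proof* (i) Suppose first that, say, $D(*,4)=-\infty$ and $D(*,1)$ is finite. The relations $Q(*,4,1,a)$ give
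$$D(4,a)=D(*,a)+\gamma\quad(a=1,2,3),\qquad \gamma=D(4,1)-D(*,1).$$
So the sums of $Q(4,1,2,3)$ are those of $Q(*,1,2,3)$ plus $\gamma$, and the relation holds.

Now suppose that all $D(*,a)$ are finite, and put $\rho_{ab}=D(a,b)-D(*,a)-D(*,b)$. On every triple, the maximum of $\rho$ is attained twice. We may assume that $\rho_{12}$ is the smallest of the six values. Then $\rho_{13}=\rho_{23}$ and $\rho_{14}=\rho_{24}$. Moreover,
$$\rho_{12}+\rho_{34}\le\min(\rho_{13},\rho_{14})+\max(\rho_{13},\rho_{14})=\rho_{13}+\rho_{24}=\rho_{14}+\rho_{23}.$$

(ii) We may assume that $Q(1,2,3,4)$ has a finite sum and is not isolated. Then the graph of finite entries on the five labels is connected. By (i), it suffices to show that no relation containing $*$ is isolated.

Suppose that four labels $p,q,r,s$ induce exactly the edges $pq$ and $rs$, where $*\in\{p,q\}$. The fifth label $w$ is adjacent to $p$ or $q$, and also to $r$ or $s$, say to $r$. Then $Q(p,q,w,r)$ contains $*$, has exactly one finite sum, and is not isolated. This contradicts the hypothesis. □

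**Lemma 2.3** *Let $D$ be a symmetric array on $V\cup\{e\}$, where $e\notin V$, and suppose that all relations on $V$ hold. Let $k,l\in V$ be such that $D(e,k)$ and $D(k,l)$ are finite and $l$ minimizes $D(e,a)-D(k,a)$ among the $a\in V$ with $D(k,a)$ finite. If $Q(e,k,l,a)$ holds for all $a\in V\cup\{e\}$, then all relations on $V\cup\{e\}$ hold.*

*Proof* It suffices to prove $Q(e,k,a,b)$ for all $a,b\in V\cup\{e\}$. Then every relation containing $k$ holds, and Lemma 2.2(i) with $*=k$ gives the remaining ones, because $D(k,e)$ is finite.

Case 1: $D(k,a)=-\infty$ or $D(k,b)=-\infty$, say the former. Then $a\in V$, and $Q(k,l,a,c)$ holds for every $c\in V\cup\{e\}$ by hypothesis. Hence
$$D(a,c)=D(k,c)+D(l,a)-D(k,l).$$
Taking $c=b$ and $c=e$ gives $D(e,k)+D(a,b)=D(e,a)+D(k,b)$. The third sum is $-\infty$, so the relation holds.

Case 2: $a$ and $b$ belong to $W=\{c\mid D(k,c)>-\infty\}$. On $W$, define
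$$\rho(c,c')=D(c,c')-D(k,c)-D(k,c'),\qquad\gamma=\rho(e,l).$$
A relation containing $k$ and three indices of $W$ says that the maximum of $\rho$ on that triple is attained twice.

For $c\in W\cap V$, we have $\gamma\le\rho(e,c)$ by the choice of $l$. Together with $Q(e,k,l,c)$, this gives
$$\rho(e,c)=\max\{\gamma,\rho(l,c)\}.\tag{2.2}$$

Suppose that $a,b\in V$. The maximum $\mu$ of $\rho(l,a)$, $\rho(l,b)$, $\rho(a,b)$ is attained twice. If $\mu>\gamma$, then by (2.2) replacing $l$ with $e$ changes neither the maximum nor the positions attaining it. If $\mu\le\gamma$, then $\rho(e,a)=\rho(e,b)=\gamma\ge\rho(a,b)$. In both cases $Q(e,k,a,b)$ holds.

If $a\in V$ and $b=e$, then $Q(e,k,l,e)$ gives $\rho(e,e)\le\gamma\le\rho(e,a)$, as required. The case $a=b=e$ is trivial. □

### 2.2 Adding one level

A set is *connected* if any two of its points are joined by a path in the set with steps $\chi_a-\chi_b$ $(a,b\in N_0)$. M♮-convex sets are connected, by the exchange axiom.

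**Lemma 2.4** *If $S$ is nonempty and connected, and all relations hold weakly, then $f$ is M♮-concave.*

*Proof* Give each point the additional coordinate $x(0)=-\sum_{i\in N}x(i)$, so that $0$ can be treated like any other index. Let $x=x_0,x_1,\dots,x_p=y$ be a shortest path in $S$, with steps $\chi_{a_h}-\chi_{b_h}$. We say that $a_h$ *enters* and $b_h$ *leaves*. Within two consecutive steps no index both enters and leaves, since the path could otherwise be shortened.

Put $z=x_{h-1}-\chi_{b_h}-\chi_{b_{h+1}}$ and consider $Q_z(b_h,b_{h+1},a_h,a_{h+1})$. It has the finite sum $f(x_{h-1})+f(x_{h+1})$, and $f(x_h)$ is a finite term of another sum. So the relation holds, and a second sum is finite. Either term of that second sum gives a point that can replace $x_h$, and the two choices use the same two steps in opposite orders. Thus we can put any one of the four indices in either of the two steps, without altering the other steps.

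It follows that no index both enters and leaves anywhere on the path, since the two occurrences could be moved into consecutive steps. Also, any leaving index can be moved to the first step. Hence, for every $i\in\mathrm{supp}^+(x-y)$, there is $j\in\mathrm{supp}^-(x-y)$ with $x-\chi_i+\chi_j\in S$, where the coordinate $0$ is included.

This one-sided exchange property characterizes M-convex sets, and so $S$ is M♮-convex [11, Th. 4.3 and Sec. 4.7]. Applying Theorem 2.1 to the indicator function of $S$ shows that no relation is isolated. All relations therefore hold, and Theorem 2.1 applies to $f$. □

**Lemma 2.5** *Let $g:\mathbb Z^e\to\mathbb R\cup\{-\infty\}$ have effective domain $T\subseteq\{x\mid x(e)\le t\}$. Suppose that:*

(a) *the restriction $g'$ of $g$ to $\{x\mid x(e)<t\}$ is M♮-concave;*

(b) *each $x\in T$ with $x(e)=t$ has $x-\chi_e+\chi_j\in T$ for some $j\in\{0,\dots,e-1\}$;*

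(c) *every relation of $g$ containing the index $e$ holds weakly.*

*Then $g$ is M♮-concave.*

*Proof* By (a) and (b), $T$ is connected. In view of Lemma 2.4 and (c), it suffices to show that $Q_z(a_1,a_2,a_3,a_4)$ holds weakly when all $a_p<e$. This follows from (a) if $z(e)<t$, and it is trivial if $z(e)>t$.

Assume that $z(e)=t$, that some sum is finite, and that the relation is not isolated. For $I\subseteq\{1,2,3,4\}$, put $x_I=z+\sum_{p\in I}\chi_{a_p}$, and let $\bar I$ denote the complement of $I$.

Case 1: $x_I-\chi_e\in T$ for some $I$ with $|I|=3$. Define
$$D(p,q)=g\bigl(x_{\overline{\{p,q\}}}\bigr),\qquad D(*,p)=g\bigl(x_{\overline{\{p\}}}-\chi_e\bigr).$$
For $\{p,q,r,s\}=\{1,2,3,4\}$, the relation $Q(*,p,q,r)$ of this array is the relation $Q_{x_{\{s\}}-\chi_e}(e,a_p,a_q,a_r)$ of $g$. It holds weakly by (c). Lemma 2.2(ii) now gives the desired relation.

Case 2: there is no such $I$. By our assumptions, there are distinct two-element sets $I_0,J_0,\bar J_0$ with $x_{I_0},x_{J_0},x_{\bar J_0}\in T$. By (b), choose $v=\chi_j-\chi_e$ with $x_{I_0}+v\in T$.

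For $I=\{p,q\}$ and $J=\{p,r\}$ with $q\neq r$, the three sums of $Q_{x_{\{p\}}-\chi_e}(e,j,a_q,a_r)$ are
$$-\infty,\qquad g(x_I)+g(x_J+v),\qquad g(x_J)+g(x_I+v).$$
If $x_I$ and $x_I+v$ belong to $T$, this relation is not isolated. By (c), its last two sums are then equal.

Put $\gamma=g(x_{I_0}+v)-g(x_{I_0})$. Taking $I=I_0$, we obtain
$$g(x_J+v)=g(x_J)+\gamma\tag{2.3}$$
for every two-element set $J\neq\bar I_0$. Taking $I=J_0$ then gives (2.3) for $J=\bar I_0$ as well. The desired relation is thus equivalent to $Q_{z+v}(a_1,a_2,a_3,a_4)$, which holds by (a). □

### 2.3 Proof of "(iii) ⟹ (i)" in Theorem 1.1

Put
$$S_e=\{x\in S\mid x(p)=x^\circ(p)\ \text{for all }p>e\},\qquad S_{e,t}=\{x\in S_e\mid x(e)\le t\}.$$
Then $S_0=\{x^\circ\}$, $S_n=S$, and $S_{e,x^\circ(e)}=S_{e-1}$. We prove by induction on $e$ and $t\geq x^\circ(e)$ that $f$ restricted to $S_{e,t}$ is M♮-concave. The same then holds on $S_e$, since any two of its points lie in some $S_{e,t}$.

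Let $t>x^\circ(e)$, and let $g$ be the restriction of $f$ to $S_{e,t}$, viewed as a function of the first $e$ variables. Condition (a) of Lemma 2.5 is the induction hypothesis, and (b) follows from (C).

To check (c), consider a relation $Q_z(e,a,b,c)$ of $g$. It holds by (a) if $z(e)\le t-3$, and trivially if $z(e)\ge t$. It holds by (2.1), applied to $g$, if $z\not\ge\mathbf 0$ or $z(e)<x^\circ(e)$.

In the remaining cases, $z(e)\in\{t-2,t-1\}$. Extend $z$ by the coordinates of $x^\circ$ above $e$, and put $u=z+\chi_e$. Then $u\in\mathbb Z^n_+$, $u\succ x^\circ$ and $e(u)=e$. Let $D=D_z$ be the array of $f$, and let $V=\{0,\dots,e-1\}$. All relations on $V$ hold by the induction hypothesis.

Claim: every relation of $D$ on $V\cup\{e\}$ that contains $e$ holds weakly.

(Proof of Claim) If $u$ is active, this follows from (PIV2) and Lemma 2.3.

If $u$ is not active, no $a\in V$ has both $D(e,a)$ finite and $D(a,b)$ finite for some $b\in V$. So, for $a,b,c\in V$, any finite sum makes $Q(e,a,b,c)$ isolated. The relation $Q(e,e,a,b)$ holds unless $D(e,e)+D(a,b)$ is finite, and in that case it is isolated. Relations containing $e$ three times always hold. This proves the claim.

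The arrays of $f$ and $g$ at $z$ can differ only in the entry $(e,e)$. If they do differ, the entry of $g$ is $-\infty$, and all relations of $g$ at $z$ containing $e$ at least twice hold. Thus (c) is satisfied, and Lemma 2.5 completes the induction. □

## 3 Proof of Theorem 1.2

Define
$$K(u)=\{a\in N_0\mid u+\chi_a\in S\},\qquad \mathcal U=\{u\in\mathbb Z_+^n\mid K(u)\ne\emptyset\}.$$
The pairs $(u,a)$ with $u\in\mathcal U$ and $a\in K(u)$ correspond to the pairs $(x,a)$ with $x\in S$ and $a\in\mathrm{supp}(x)\cup\{0\}$. Hence
$$\sum_{u\in\mathcal U}|K(u)|\le L.\tag{3.1}$$
We first compute this incidence structure without writing out the vectors $u$. We then check (PIV2) in $O(|K(u)|)$ time for each $u$.

### 3.1 Building the incidence structure

Subtract the componentwise minimum from all points of $S$. This takes $O(L)$ time and enlarges no support. If some coordinate is now at least $|S|$, then $S$ is not connected and we reject.

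Otherwise, write each $x$ as the string of its pairs $(i,x(i))$ with $x(i)>0$, in decreasing order of $i$. The lexicographic order on these strings is $\prec$. They can be sorted, and their ordered trie built, in $O(L)$ time [1, Sec. 3.2]. Each node of the trie stores its first leaf.

**Lemma 3.1** *In $O(L)$ time, one can either establish that $S$ is not M♮-convex, or do all of the following: confirm* (C), *compute all $e(x)$, and create one record for each $u\in\mathcal U$ holding the sorted list $K(u)$. In the latter case, the following operations take constant time:*

- $\mathrm{Drop}(x,a)$, *for $x\in S$ and $a\in\mathrm{supp}(x)\cup\{0\}$, returns the record of $x-\chi_a$;*
- $\mathrm{Add}(u,a)$ *returns the point $u+\chi_a$ or reports that $a\notin K(u)$.*

*Proof* Both operations are stored in two-dimensional tables with $O(nL)$ cells. These need no initialization [1, Exercise 2.12].

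Call $e\in N$ a *branching index* of $x\in S$ if some $y\in S$ satisfies $y(e)<x(e)$ and $y(p)=x(p)$ for all $p>e$. Equivalently, the trie node for the pair $(e,x(e))$ of $x$ is not the first child of its parent, where the end of a string counts as the smallest letter. For $x\neq x^\circ$, the largest branching index is $e(x)$.

Process the points $x$ in increasing order and, for each $x$, the indices $a\in\mathrm{supp}(x)\cup\{0\}$ in increasing order. For fixed $u$, the points $u+\chi_a$ increase with $a$, so the lists $K(u)$ are produced in sorted order.

If $a$ is not branching, then no earlier point has the form $x-\chi_a+\chi_j$, and we create a new record for $x-\chi_a$. If $a=e$ is branching, we either find an existing record for $x-\chi_e$ or reject, as follows. Thus no vector receives two records.

Case 1: $e$ is the smallest branching index of $x$. Then $x$ is the least point of $S$ with its coordinates in positions $p\geq e$. Let $y$ be the least point of $S$ with $y(e)=x(e)-1$ and $y(p)=x(p)$ for all $p>e$.

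If $S$ is M♮-convex, then $y$ exists by the exchange axiom. Moreover, there is $j<e$ with $x-\chi_e+\chi_j\in S$ and $y+\chi_e-\chi_j\in S$. The minimality of $y$ and of $x$ gives
$$y\preceq x-\chi_e+\chi_j,\qquad x\preceq y+\chi_e-\chi_j.$$
The order is invariant under translation, so $y=x-\chi_e+\chi_j$.

If $y$ exists, it is the first leaf of the preceding sibling when $x(e)\ge2$, and of the parent when $x(e)=1$. We test whether this leaf has the form $x-\chi_e+\chi_j$ with $j<e$. This takes $O(1+|\mathrm{supp}(x)|)$ time and occurs at most once for each $x$. If the test succeeds, the required record is $\mathrm{Drop}(y,j)$. Otherwise we reject.

Case 2: $x$ has a branching index $i<e$. The record of $x-\chi_i$ has been found, and its first member is a point $x'=x-\chi_i+\chi_j$ with $j<i$. The index $e$ is also branching for $x'$. Hence the record $u'=\mathrm{Drop}(x',e)$ has a first member $y=u'+\chi_k$ with $k<e$.

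Put $z=x-\chi_e-\chi_i\geq\mathbf 0$. Then
$$x=z+\chi_e+\chi_i,\qquad y=z+\chi_j+\chi_k,\qquad u'=z+\chi_j.$$
If $S$ is M♮-convex, the relation $Q_z(e,i,j,k)$ for its indicator function shows that $S$ contains $z+\chi_i+\chi_j$ or $z+\chi_i+\chi_k$. Both vectors precede $x$.

We look for them by $\mathrm{Add}(u',i)$ and $\mathrm{Add}(\mathrm{Drop}(y,j),i)$, and reject if neither is found. Otherwise, dropping $j$ or $k$, respectively, gives the record of $z+\chi_i=x-\chi_e$. This case takes constant time.

The total time is $O(L)$. If the procedure never rejects, its success at the indices $e(x)$ proves (C). □

### 3.2 Checking (PIV2)

Every active vector lies in $\mathcal U$. For $u\in\mathcal U$, let $x=u+\chi_a$ be its first member. If $u$ is active, then $x\ne x^\circ$ and $a<e(x)$. Conversely, these two conditions imply $u\succ x^\circ$ and $e(u)=e(x)$. So in constant time we either discard $u$ or obtain $e=e(u)$.

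Put $z=u-\chi_e\geq\mathbf 0$, $D=D_z$ and $V=\{0,\dots,e-1\}$. The row $a$ of $D$ has its finite entries in the positions $K(z+\chi_a)$. We carry out three steps.

Step 1: Scan $a\in K(u)\cap V$ in increasing order, and obtain the record of $z+\chi_a$ as $\mathrm{Drop}(\mathrm{Add}(u,a),e)$. The first $a$ for which this record has a member index less than $e$ is the pivot $k$. If there is none, then $u$ is not active.

Step 2: Scan $K(z+\chi_k)\cap V$ in increasing order. If an index $a\notin K(u)$ is met, then $D(e,a)-D(k,a)=-\infty$, so we stop and set $l=a$. Otherwise we finish the scan and take the smallest minimizer. At most $|K(u)|+1$ indices are examined. In either case,
$$D(e,l)+D(k,a)=-\infty\qquad(a\in V\setminus K(u)).\tag{3.2}$$
The record of $z+\chi_l$ is obtained by dropping $k$ from $z+\chi_k+\chi_l$.

Step 3: The three sums of $Q_z(e,k,l,a)$ are
$$D(e,k)+D(l,a),\qquad D(e,l)+D(k,a),\qquad D(e,a)+D(k,l).$$
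Evaluate them, in constant time each, for $a=e$ and for $a\in K(u)\cap V$. For $a\in V\setminus K(u)$, the last two sums are $-\infty$ by (3.2), so the relation holds exactly when $D(l,a)=-\infty$. We therefore scan $K(z+\chi_l)\cap V$ and reject at the first index outside $K(u)$. Again at most $|K(u)|+1$ indices are examined.

By (3.1), these steps take $O(L)$ time in total. By Theorem 1.1, $f$ is M♮-concave exactly when no rejection occurs. This proves Theorem 1.2. □

Corollary 1.3 follows, because valuated matroids are the M♮-concave set functions with equicardinal domain, and a matroid corresponds to such a function with all finite values zero.

## 4 Proofs of Theorems 1.4 and 1.5

For a set function, a relation $Q_z$ holds automatically unless $z$ is a set and the nonzero indices are distinct elements outside it. If the domain is equicardinal, a relation containing the index $0$ also holds automatically.

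### 4.1 Sufficient families

*Proof of Theorem 1.4(i)* Condition (C) holds and $x^\circ=\emptyset$. The active vectors are the nonempty sets $U$, with $e(U)=\max U$ and $k(U)=0$. Put
$$H_{ab}(X)=f(X+a)+f(X+b)-f(X)-f(X+a+b).$$
Then $Q_X(0,0,a,b)$ says that $H_{ab}(X)\ge0$. The relation $Q_X(0,a,b,e)$ says that the minimum of $H_{ab}(X)$, $H_{ae}(X)$, $H_{be}(X)$ is attained twice.

Thus (PIV1) consists of (O2) and the inequalities $H_{be}(X)\ge0$ for $X\subseteq\{1,\dots,e-1\}$, $b<e$ and $b\notin X$. We derive the latter by induction on $e$.

By the induction hypothesis and Theorem 1.1, $f$ is M♮-concave on the subsets of $\{1,\dots,e-1\}$. Let $a=\min(N\setminus X)$. If $b=a$, the inequality is (O1). Otherwise, (O2) gives
$$H_{be}(X)\ge\min\{H_{ae}(X),H_{ab}(X)\}\ge0.$$
The two counts are $\sum_{e=1}^n(2^{e-1}-1)$ and $\sum_{e=3}^n\binom{e-1}2 2^{e-3}$, which have the stated values. □

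*Proof of Theorem 1.4(ii)* Fix a relation $Q_X(0,a,b,e)$ of (O2). On the subsets of $\{1,\dots,e\}$, let $h(Y)=-|Y|^2$, except that the values at $X+e+a$ and $X+e+b$ are lowered by $1$. Put $f(Z)=h(Z\cap\{1,\dots,e\})$. Before the lowering, every $H$-value of $h$ equals $2$, so $f$ is submodular.

Consider a relation $Q_{X'}(0,a',b',e')$ of (O2). If $e'>e$, it holds because $H_{a'e'}(X')=H_{b'e'}(X')=0\le H_{a'b'}(X')$. If $e'\le e$, its three sums are equal before the lowering. It then fails exactly when both lowered sets occur among its six terms. This happens only for the fixed relation. □

*Proof of the upper bound in Theorem 1.5* Again (C) holds, now with $x^\circ=\{1,\dots,r\}$. A nontrivial relation of (PIV1) is given by an $(r-1)$-set $U$, with $e=\max U$ and $k=\min(N\setminus U)$, and by two distinct elements $a,b<e$ outside $U+k$.

The ordered triple $(U,a,b)$ is determined by $(Z,a,b)$, where $Z=U+a$. Here $a\in Z-\max Z$, and $b$ lies outside $Z$ and differs from $k=\min(N\setminus Z)$. So there are at most $B$ ordered triples. Each relation is counted twice, which gives the bound $B/2$. □

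### 4.2 Lower bounds

**Lemma 4.1** *Let $\emptyset\ne X\subsetneq N$, and let $A$ be a real matrix indexed by $X\times(N\setminus X)$. There is an M♮-concave function $f_A:2^N\to\mathbb R$, all of whose $H$-values are at least $2$, such that each of*
$$f_A(X-i),\qquad f_A(X+j),\qquad f_A(X-i+j)-A_{ij}$$
*is independent of $i\in X$ and $j\notin X$.*

*Proof* After adding a constant to $A$, we may assume that $-M\le A_{ij}\le0$ for some $M>0$. Take one slot for each $i\in X$. Slot $i$ accepts item $i$ with weight $M$, and any item $j\notin X$ with weight $M+A_{ij}$.

Let $w(Z)$ be the maximum weight of a matching between the slots and the items of $Z$. This is an assignment valuation, and hence M♮-concave [12, Sec. 3.6]. We have
$$w(X-i)=(|X|-1)M,\qquad w(X+j)=|X|M,\qquad w(X-i+j)=|X|M+A_{ij}.$$
Put $f_A(Z)=w(Z)-|Z|^2$. The added term preserves the relations of types (L2) and (L3), and increases every $H$-value by $2$. By Theorem 2.1, $f_A$ is M♮-concave. □

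Let $f_A^-$ be obtained from $f_A$ by lowering the value at $X$ by $1$. This function is still submodular. Consider a relation of type (L2) or (L3) in which $X$ occurs as a term, and let $s_1,s_2$ be the two sums not involving $X$.

If $s_1=s_2$, then the third sum is at most $s_1$ for $f_A$, so the relation holds for $f_A^-$. If $s_1\ne s_2$, then the third sum equals $\max(s_1,s_2)$ for $f_A$, so the relation fails for $f_A^-$.

By Lemma 4.1, the condition $s_1=s_2$ is a linear equation in $A$, of one of the forms
$$A_{ij}=A_{ij'},\qquad A_{ij}=A_{i'j},\qquad A_{ij}+A_{i'j'}=A_{ij'}+A_{i'j}.\tag{4.1}$$
The first two forms come from (L2) and the last from (L3). Every equation of these forms occurs.

In a sufficient family, the equations belonging to the relations that contain $X$ must imply all the equations (4.1). Otherwise some $f_A^-$ would satisfy the family without being M♮-concave.

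*Proof of Theorem 1.4(iii)* The solutions of the whole system (4.1) are the constant matrices. So $X$ must occur in at least $|X|(n-|X|)-1$ relations of types (L2) and (L3) in the family. Each relation has six terms, and
$$\sum_{\emptyset\neq X\subsetneq N}\bigl(|X|(n-|X|)-1\bigr)=n(n-1)2^{n-2}-2^n+2.$$
Dividing by six gives the bound. □

*Proof of the lower bound in Theorem 1.5* Take $|X|=r$, and restrict $f_A$ and $f_A^-$ to the $r$-sets. Only the last form in (4.1) remains. Its solutions are the matrices $A_{ij}=p_i+q_j$, which form a space of dimension $n-1$. So each $X$ occurs in at least
$$r(n-r)-(n-1)=(r-1)(n-r-1)$$
relations of a sufficient family. Summing over $X$ and dividing by six gives $B/6$. □

## 5 Concluding Remarks

### 5.1 An ordered axiom for M-concave functions

An M-concave function is an M♮-concave function whose domain has constant component sum. For such functions, Theorem 1.1 shows that each point needs to be tested at only one index.

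**Theorem 5.1** *Let $S\subseteq\mathbb Z^n_+$ be nonempty and have constant component sum. Then $f$ is M-concave if and only if*
$$f(x)+f(y)\le\max_{j\in\mathrm{supp}^-(x-y)}\{f(x-\chi_e+\chi_j)+f(y+\chi_e-\chi_j)\}$$
*whenever $x\in S\setminus\{x^\circ\}$, $e=e(x)$, and $y\in S$ satisfies $y(e)<x(e)$ and $y(p)=x(p)$ for all $p>e$.*

*Proof* Necessity is part of (M♮-EXC). For sufficiency, taking $y=x^\circ$ gives (C).

Consider a relation of (PIV1) with no zero index, and a finite sum in it whose two pairs are disjoint. This sum is $f(x)+f(y)$ with $x=z+\chi_e+\chi_a$ and $y=z+\chi_b+\chi_c$, where $b,c<e=e(x)$. The hypothesis bounds it by one of the other two sums. Hence (PIV1) holds. □

### 5.2 Connection with earlier local arguments

For finite entries, Lemma 2.2(i) is the classical passage from a tree metric to an ultrametric by the Farris transform [17]. Versions of it underlie the implication from (L2) to (L3) in [14, Sec. 3] and [8, Th. 10], and a positive version is [2, Lemma 6.2]. The second pivot adapts the familiar method of building a tree by inserting one leaf at a time [20].

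Lemma 2.5 is close to two results on quotients. Fink and Moci [5, Lemma 6.5] show that the full incidence relations with a valuated matroid force the Plücker relations. Wang [19, Sec. 4] describes the elementary quotients of a valuated matroid by three-term incidence relations. Lemma 2.5 works on the integer lattice and exempts isolated relations. This exemption is what allows the algorithm to examine only the records in $\mathcal U$.

The path argument in Lemma 2.4 is in the spirit of Maurer's study of basis graphs [9]. Other weakenings of the domain condition in the local exchange theorem appear in [13, Prop. 3.2] and [3].

### 5.3 Remaining questions

The bound in Corollary 1.3(ii) is linear when the subsets are written out, but it exceeds the size of a bare array of $2^n$ values by a factor of $n$. We do not know whether $O(2^n)$ operations suffice for such an array. The exact constants in Theorems 1.4 and 1.5 also remain to be determined.
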